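\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\smallparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\Pt}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cs}{C^{\star}}
\newcommand{\LP}{L_{\Pt}}
\newcommand{\LPu}{\dot L_{\Pt}}
\newcommand{\bsh}{\beta_{\mathrm{sh}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Optimal PAC Value Guarantees for Latent Abstractions\\ of Markov Decision Processes}
\author{Claude}
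\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy distilled into a discrete latent model can be verified on that model, and the
result carries over to the unknown environment up to the expected difference of their
values. Delgrange, Now\'e, and P\'erez gave a probably approximately correct (PAC) upper
bound on this difference. Their bound can be vacuous even for an exact model, and its
sample size is quadratic in the horizon for values in $[0,1]$. We determine the smallest
bound that can be certified by interaction. It is given by a Bellman equation that mixes
distributions over transitions and averages quantiles over actions. We construct a
certificate that is valid for every sample size and converges to this quantity. It is
at most the earlier bound, up to the prescribed accuracy, after a number of steps linear
in the horizon. Conversely, in every environment with atomless transitions, no valid
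procedure can certify less, whatever its sample size. For deterministic policies we also
determine the number of steps needed to reach this limit, up to a constant factor.
\end{abstract}

\section{Introduction}
Policies trained by deep \emph{reinforcement learning} (RL) come without guarantees, and
model checkers cannot analyze them when the environment is an unknown continuous
\emph{Markov decision process} (MDP). Building on DeepMDPs \citep{gelada},
\citet{dnp22} proposed to learn a finite \emph{latent model}, distill the policy into it,
and verify the latent model instead. This relies on their main theorem, a \emph{probably
approximately correct} (PAC) upper bound on the expected difference $\Delta$ between the
action values of the two models, for (i)~reachability, (ii)~constrained reachability, and
(iii)~discounted return.

Scale values to $[0,1]$ and let $H=1/(1-\gamma)$ be the horizon. The theorem certifies the
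quantity $B=H(L_r+\gamma K\LPu)$ to accuracy $\eps$ from $O(H^2\eps^{-2}\log(1/\delta))$
transitions. Here $L_r$ is the reward loss, $K$ bounds the range of the latent values, and
$\LPu$ is an observable substitute for the transition loss $\LP$. As its authors note,
$\LPu$ is sensitive to the entropy of the latent transitions. Consequently, $B$ can be of
order $H$ even if the latent model is exact.

In this paper, we identify the best quantity that can replace $B$. We call it the
\emph{certifiable difference} $\Cs$. Our certificate rests on a new local loss, which
carries the latent prediction along a trace and charges only the part of it that the
observed rewards have refuted. Errors of opposite signs can then cancel. After
$O(H\eps^{-2}\log(1/\delta))$ expected steps, it gives a number $\hat C$ such that, with
probability at least $1-\delta$,
\[
\Delta\le\hat C\le
\min\Big\{1,\ B,\ H(L_r+\gamma K\LP)+\gamma K\sqrt{H\LPu}\Big\}+\eps .
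\]
Thus the bound with the true loss $\LP$ becomes certifiable, and the entropy costs a factor
$\sqrt H$ instead of $H$. With more samples, $\hat C$ converges to $\Cs$
(Thm.~\ref{thm:main}).

We then prove that this cannot be improved. In each environment with atomless transitions,
every valid procedure outputs at least $\Cs$ with probability at least $1-\delta$, however
it chooses its actions and however long it runs (Thm.~\ref{thm:limit}). For deterministic
policies, $\Theta(H\eps^{-2}\log(1/\delta))$ steps are sufficient, and in the worst case
necessary, to come within $\eps$ of $\Cs$ (Thm.~\ref{thm:steps}).

\smallparagraph{Other related work.}
The closest later results are those of \citet{dnp23}, who improve the training of the
latent model and reuse the same estimator, and of \citet{compose}, who extend the guarantee
to initial states and to composed policies. For the expected value difference, the latter
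keep the bound $\gamma H\LPu$ and a sample size of order $H^2\eps^{-2}\log(1/\delta)$.
\citet{spi} use local losses for safe policy improvement. \citet{lobel} give the tight value
bound under known uniform model errors, and \citet{fujimoto} compare value error with Bellman
error. Neither asks what can be certified from samples. \citet{sajed} estimate value errors
by restarting many times from the same state. Like \citet{dnp22}, we assume no such access.

Several ingredients come from elsewhere. \citet[Sect.~11.6]{sb} show that the value error
cannot be learned from aliased observations, whereas the error with respect to observed
returns can. \citet{barber} proves matching distribution-free bounds for binary regression
by hiding noise in an atomless covariate, and our converse is a dynamic form of that
argument. Splitting a threshold at a common quantile level is classical for comonotone sums
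\citep{dhaene}. \citet{ji} obtain validity from weak duality and tightness from strong
duality in one-step causal inference. Carrying a budget along a trace is standard in
risk-sensitive control \citep{bauerle}. Our Bellman operator modifies the distributional one
\citep{bellemare,dabney}, and the analysis of our simplest certificate passes through the
doubly robust return of \citet{jiangli}.

\section{Background}
We write $[x]=\min\{1,\max\{0,x\}\}$ for $x\in\mathbb R$, and
$d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$. The \emph{quantile function} of a real random variable
$X$ maps $u\in(0,1)$ to $\inf\{x:\Pr(X\le x)\ge u\}$. Spaces are complete separable metric
spaces, and all functions and kernels are Borel.

\smallparagraph{Markov decision processes.}
An MDP $\M$ has states $\St$, actions $\A$, a transition kernel $\Pt(\cdot\mid s,a)$, a
reward function $\Rw(s,a)$, an initial state, and a labeling of states by atomic
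propositions. It is \emph{ergodic} if, under each memoryless policy, the law of the state
converges in total variation to a stationary distribution that does not depend on the
starting state. We fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\St$,
each refining the previous one, which together generate the Borel sets.

\smallparagraph{Objectives and values.}
Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. We describe an objective by a payoff $r(s,a)$ and
a discount $g(s)\in\{0,\gamma\}$ with $0\le r(s,a)\le1-g(s)$. A state is \emph{live} if
$g(s)=\gamma$ and \emph{final} otherwise.
\begin{itemize}
\item For the \emph{discounted return} with rewards in $[-\frac12,\frac12]$, take
$g=\gamma$ and $r=(1-\gamma)(\Rw+\frac12)$. Multiplying our value differences by $H$
restores the original units.
\item For \emph{constrained reachability} of $\mathsf T$ through $\mathsf C$, two sets of
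states defined by labels, take $r=\one_{\mathsf T}$ and
$g=\gamma\one_{\mathsf C\setminus\mathsf T}$. \emph{Reachability} is the case
$\mathsf C=\St$.
\end{itemize}
Along a trajectory, put $r_t=r(s_t,a_t)$, $g_t=g(s_t)$, and $\Gamma_t=\prod_{j<t}g_j$. Then
$\Gamma_t\le\gamma^t$ and $\sum_t\Gamma_t(1-g_t)=1$, so
$G=\sum_t\Gamma_tr_t\in[0,1]$. The values of a policy are $V(s)=\E[G\mid s_0=s]$ and
$Q(s,a)=\E[G\mid s_0=s,a_0=a]$.

\section{Latent Space Models}\label{sec:latent}
A \emph{latent space model} consists of an MDP $\bar\M$ with finite state and action spaces
$\bar\St,\bar\A$ and kernel $\bar\Pt$, a state embedding $\phi\colon\St\to\bar\St$, and an
action embedding $\psi\colon\St\times\bar\A\to\A$. Fix a memoryless policy $\bar\pi$ of
$\bar\M$. It is run in $\M$ by drawing $a$ from
$\pi(\cdot\mid s)=\bar\pi(\cdot\mid\phi(s))$ and playing $\psi(s,a)$. We omit $\psi$ from
the notation, and we view functions of $\bar s$ as functions of $s$ through $\phi$. The
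assumptions are those of \citet{dnp22}.

\begin{assumption}\label{as:all}
The MDP $\M$ is ergodic, the rewards of both models lie in $[-\frac12,\frac12]$, and $\phi$
preserves labels.
\end{assumption}

In particular, the two models share the discount $g$. Let $\bar r$ be the latent payoff.
Let $Q,V$ and $\bar Q,\bar V$ be the values of the policy in $\M$ and $\bar\M$, and let
$\xi$ be its stationary distribution in $\M$. We write $\E_\xi$ for the expectation over
$s\sim\xi$, $a\sim\pi(\cdot\mid s)$, and $s'\sim\Pt(\cdot\mid s,a)$. The quantity to certify
is
\[
\Delta=\E_\xi\big|Q(s,a)-\bar Q(s,a)\big| .
\]

\smallparagraph{Local losses.}
Let $\phi\Pt(\cdot\mid s,a)$ be the law of $\phi(s')$, and let
\begin{gather*}
L_r=\E_\xi|r(s,a)-\bar r(s,a)|,\qquad
\LP=\E_\xi\,d_{TV}\big(\phi\Pt(\cdot\mid s,a),\bar\Pt(\cdot\mid\phi(s),a)\big),\\
\LPu=\E_\xi\big(1-\bar\Pt(\phi(s')\mid\phi(s),a)\big).
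\end{gather*}
Fix $K\in(0,1]$ with $K\ge\max\bar V-\min\bar V$, and define
\[
B=H(L_r+\gamma K\LPu),\qquad B_0=H(L_r+\gamma K\LP).
\]

\smallparagraph{The known guarantee.}
Let $\hat B$ be obtained from $B$ by replacing $L_r$ and $\LPu$ with averages over $T$
independent stationary transitions. Put $\kappa=1+\gamma KH$ for returns and
$\kappa=\gamma KH$ for (constrained) reachability. In our units, the main theorem of
\citet{dnp22} states that
\begin{equation}\label{eq:old}
\Pr(\Delta\le\hat B+\eps)\ge1-\delta\qquad\text{if}\qquad
T\ge\frac{\kappa^2\log(4/\delta)}{2\eps^2}.
\end{equation}

\begin{remark}\label{rem:two}
They use $K=1$ for reachability. For returns they use the smaller of a Lipschitz bound and
the largest absolute latent reward. The latter must be doubled to bound the range of
$\bar V$, and \eqref{eq:old} can fail otherwise (Appendix~\ref{app:steps}). We compare with
the corrected statement.
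\end{remark}

The claims of this section are proved in Appendix~\ref{app:upper}. Except in
Cor.~\ref{cor:trace}, they use no property of $\xi$ other than stationarity.

\subsection{Value Difference Bounds}

\smallparagraph{Carried losses.}
Suppose that $b\in[0,1]$ is a prediction of $Q(s,a)$. Once $r=r(s,a)$ and $g=g(s)$ are
observed, the value is known to lie in the interval from $r$ to $r+g$. The \emph{overflow}
$o$ is the distance from $b$ to that interval. The \emph{remainder} is $c=[(b-r)/g]$, with
$c=0$ if $g=0$. Since $r+gc$ is the point of the interval closest to $b$,
\begin{equation}\label{eq:overflow}
0\le o\le1-g\qquad\text{and}\qquad|r+gx-b|=o+g\,|x-c|\quad\text{for all }x\in[0,1].
\end{equation}
The remainder is a prediction of the value of the next state, and it has to be distributed
among the actions there. A \emph{splitting rule} is a function
$\beta\colon\St\times[0,1]\times\bar\A\to[0,1]$ with
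$\sum_a\pi(a\mid s)\beta(s,c,a)=c$. Along a trajectory of $\pi$ from $s_0\sim\xi$, set
\[
b_0=\bar Q(s_0,a_0),\qquad b_{t+1}=\beta(s_{t+1},c_t,a_{t+1}),
\]
where $o_t$ and $c_t$ are the overflow and remainder of $b_t$ at $(s_t,a_t)$. The
\emph{carried loss} of $\beta$ is
\[
C(\beta)=\E\sum_{t\ge0}\Gamma_t\,o_t .
\]

\smallparagraph{The certifiable difference.}
A \emph{critic} is a function $\theta\colon\St\times\bar\A\times(0,1)\to[0,1]$ that is
nondecreasing in its last argument. We write
$\theta(s,u)=\sum_a\pi(a\mid s)\theta(s,a,u)$ and
$\|f\|=\E_\xi\int_0^1|f(s,a,u)|\,du$. Let $\T\theta(s,a,\cdot)$ be the quantile function of
\[
r(s,a)+g(s)\,\theta(s',U'),
\]
where $s'\sim\Pt(\cdot\mid s,a)$ and $U'$ is an independent uniform variable on $(0,1)$.

\begin{lemma}\label{lem:fix}
The operator $\T$ has a unique fixed point $z$ among critics, and
$\int_0^1z(s,a,u)\,du=Q(s,a)$. Moreover, $\|\T\theta-\T\theta'\|\le\gamma\|\theta-\theta'\|$
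for all critics $\theta,\theta'$.
\end{lemma}

We define the \emph{certifiable difference} as
\[
\Cs=\E_\xi\int_0^1\big|z(s,a,u)-\bar Q(s,a)\big|\,du .
\]
Intuitively, the noise of the environment could be a deterministic function of fine details
of the state, whereas the random choices of the agent could not. The spread of
$z(s,a,\cdot)$ keeps the first kind of randomness and averages out the second. If
transitions from live states are deterministic, then $z=Q$ and $\Cs=\Delta$. If $\bar\pi$ is
deterministic, then $z(s,a,\cdot)$ is the quantile function of $G$ given $s_0=s,a_0=a$, and
$\Cs=\E|G-\bar Q(s_0,a_0)|$.

\smallparagraph{Rules from critics.}
Each critic $\theta$ gives a splitting rule $\beta_\theta$. Given $s$ and $c$, let
\[
u=\sup\{v:\theta(s,v)\le c\},\qquad
\theta_a^-=\sup_{v<u}\theta(s,a,v),\qquad\theta_a^+=\inf_{v>u}\theta(s,a,v),
\]
with $v\in(0,1)$, $\sup\emptyset=0$, and $\inf\emptyset=1$. Then
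$\sum_a\pi(a\mid s)\theta_a^-\le c\le\sum_a\pi(a\mid s)\theta_a^+$. We set
$\beta_\theta(s,c,a)=(1-\lambda)\theta_a^-+\lambda\theta_a^+$ for the least
$\lambda\in[0,1]$ that gives mean $c$. Let $\bar z$ be the fixed point of
Lem.~\ref{lem:fix} for $\bar\M$, viewed as a critic through $\phi$. It requires no knowledge
of $\M$.

\begin{lemma}\label{lem:dual}
For every splitting rule $\beta$ and every critic $\theta$,
\[
\Delta\le\Cs\le C(\beta)\le1\qquad\text{and}\qquad
C(\beta_\theta)\le\Cs+2H\min\{\|\theta-z\|,\|\T\theta-\theta\|\}.
\]
In particular, $\Cs=\min_\beta C(\beta)$. Moreover,
$C(\beta_{\bar z})\le\Cs+2H(L_r+\gamma\LP)$.
\end{lemma}

A poor critic therefore loosens the bound but never invalidates it.

\smallparagraph{The shift rule.}
A simpler rule uses only $\bar Q$. Set $\bsh(s,c,a)=[\bar Q(s,a)+\lambda]$ for the least
$\lambda\in[-1,1]$ that gives mean $c$. This rule already improves on $B$.

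\begin{lemma}\label{lem:shift}
$C(\bsh)\le\min\big\{B,\ B_0+\gamma K(H\LPu)^{1/2}\big\}$.
\end{lemma}

\subsection{Checking the Quality of the Abstraction}
A \emph{certifier} knows $\St$, the labels, the latent space model, $\bar\pi$, and the type
of objective, but neither $\Pt$ nor $\Rw$. It has two operations. A \emph{draw} moves the
agent to a fresh state $s\sim\xi$. A \emph{step} plays any action in the current state and
reveals the reward and the successor. The certifier begins with a draw, may be adaptive and
randomized, stops almost surely, and outputs a number $\hat C$. It is \emph{$\delta$-sound}
if $\Pr(\Delta\le\hat C)\ge1-\delta$ in every environment satisfying
Assumption~\ref{as:all}. The proof of \eqref{eq:old} uses an independent draw for every
step. We use one draw for each rollout, and Cor.~\ref{cor:trace} dispenses with draws.

A \emph{rollout} makes a draw and then follows $\pi$, stopping after step $t$ with
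probability $1-g_t$. If $\sigma$ is the index of its last step, let
$Y(\beta)=o_\sigma/(1-g_\sigma)$. The rule does not affect the trajectory, so one rollout
serves all rules.

\begin{lemma}\label{lem:roll}
A rollout makes at most $H$ steps in expectation. For every splitting rule $\beta$, we have
$Y(\beta)\in[0,1]$ and $\E\,Y(\beta)=C(\beta)$.
\end{lemma}

Call a critic \emph{tabular} if, for some $m$, its values are multiples of $1/m$ and it
depends only on the cell of $s$ in $\mathcal P_m$, on $a$, and on $\lceil mu\rceil$. There
are countably many such critics. Let $\beta_1=\bsh$ and $\beta_2=\beta_{\bar z}$, and let
$\beta_3,\beta_4,\dots$ list the rules of the tabular critics. From $n$ independent rollouts,
compute
\[
\hat C_n=\min_{1\le j\le n+1}\Big\{\frac1n\sum_{i=1}^nY_i(\beta_j)+\eps_j\Big\},
\qquad\eps_j=\sqrt{\frac{\log(2j(j+1)/\delta)}{2n}} .
\]

\begin{theorem}\label{thm:main}
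Let $\eps>0$, $\delta\in(0,1)$, and $n\ge\log(12/\delta)/(2\eps^2)$. Computing $\hat C_n$
takes $n$ draws and at most $nH$ steps in expectation. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta\le\Cs\le\hat C_n\le
\min\Big\{1,\ B,\ B_0+\gamma K\sqrt{H\LPu},\ \Cs+2H(L_r+\gamma\LP)\Big\}+2\eps .
\end{equation}
If $\bar\pi$ is deterministic, then $\hat C_n\le\Cs+2\eps$ on the same event. For every
$\bar\pi$, we have $\hat C_n\to\Cs$ almost surely as $n\to\infty$.
\end{theorem}

The finite-sample claims need only $\beta_1$ and $\beta_2$. The first three upper bounds in
\eqref{eq:main} need only $\beta_1$, which costs one piecewise linear equation in $\lambda$
per step. As soon as $\kappa$ is of order $H$, which is the case for the earlier
reachability bound and for returns in the worst case, the theorem saves a factor of order
$H$ in steps and $H^2$ in draws over \eqref{eq:old}.

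\begin{corollary}\label{cor:trace}
Suppose that, from every state, the law of $s_\tau$ under $\pi$ is within $\eta$ of $\xi$ in
total variation. Run $\pi$ along a single trace and replace each draw by $\tau$ steps. The
trace has expected length at most $n(H+\tau)$, and the finite-sample bounds of
Thm.~\ref{thm:main} hold for $\hat C_n+\eta$, with $2\eps+2\eta$ in place of $2\eps$.
\end{corollary}

When $\kappa$ is small, single transitions are cheaper than rollouts. The sample size in
\eqref{eq:old} can also be reduced without changing its estimator.

\begin{lemma}\label{lem:onestep}
If $T\ge\min\{2\kappa,\kappa^2/2\}\,\eps^{-2}\log(1/\delta)$, then
$\Pr(\Delta\le\hat B+\eps)\ge1-\delta$.
\end{lemma}

\section{Limits of Certification}\label{sec:limits}
We now show that the limit and the sample size in Thm.~\ref{thm:main} are optimal. The proofs
are in Appendix~\ref{app:lower}.

\subsection{The Smallest Certifiable Bound}
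Call $\M$ \emph{diffuse} if $\Pt(\{s'\}\mid s,a)=0$ for all $s,a$ and every live state $s'$.
This covers all kernels with a density on $\mathbb R^d$. Final states, such as a goal or the
end of an episode, may carry atoms.

\begin{theorem}\label{thm:limit}
Fix any latent space model, latent policy, and objective. In every diffuse environment
satisfying Assumption~\ref{as:all}, every $\delta$-sound certifier has
$\Pr(\hat C\ge\Cs)\ge1-\delta$.
\end{theorem}

This holds for each instance separately. Together with Thm.~\ref{thm:main}, it shows that
$\Cs$ is exactly the smallest number to which $\delta$-sound certificates can converge in a
diffuse environment. Some condition on atoms is needed, since in a finite MDP one can learn
$\Pt$, and hence $\Delta$. The proof gives every state a hidden color that plays the role of
the quantile level $u$. This yields ergodic environments that the certifier cannot
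distinguish from $\M$, but whose true value difference is almost $\Cs$ or more.

\smallparagraph{An example.}
Let $\St=\{0,1\}\times[0,1]$, with one action and uniformly distributed successors. Let
$\phi$ be the first coordinate, let $\Rw=\phi-\frac12$, and let $\bar\M$ be the exact
two-state quotient. For the return objective, $\Delta=B_0=0$, $K=1-\gamma$, and
$\LPu=\frac12$. Hence $B=\gamma/2$, while Thm.~\ref{thm:main} certifies
$\gamma\sqrt{(1-\gamma)/2}+2\eps$. For $\gamma=0.99$, the two bounds are $0.495$ and about
$0.07$, before the sampling error.

Here $X=G-\bar Q$ is a weighted sum of independent fair signs, with
$\E X^2=\gamma^2(1-\gamma)/(4(1+\gamma))$ and $\E X^4\le3(\E X^2)^2$. H\"older's inequality
gives $\Cs=\E|X|\ge\sqrt{\E X^2/3}\ge\gamma\sqrt{1-\gamma}/5$. By Thm.~\ref{thm:limit}, the
square-root term in \eqref{eq:main} is necessary in this example, up to a constant factor.

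\subsection{The Number of Interaction Steps}

\begin{theorem}\label{thm:steps}
Let $\gamma\ge\frac12$, $\eps\le\frac1{20}$, and $\delta\le\frac14$. For both return and
reachability, there is a latent model with two states and one action with the following
property. If a $\delta$-sound certifier has $\Pr(\hat C\le\Cs+\eps)\ge1-\delta$ in all
diffuse ergodic environments, then in one of them its expected number of steps is at least
\[
\frac{H}{400\,\eps^2}\log\frac1{2.4\,\delta}.
\]
\end{theorem}

This matches Thm.~\ref{thm:main} for deterministic policies. For stochastic policies, the
speed of convergence to $\Cs$ in Thm.~\ref{thm:main} depends on the environment. That
dependence is unavoidable.

\begin{corollary}\label{cor:nonuniform}
There are a latent model with four states and two actions, a latent policy, and a constrained
reachability objective with the following property. For every $T$ and every $\delta$-sound
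certifier that uses at most $T$ operations, some diffuse ergodic environment has
$\Pr(\hat C\ge\Cs+\gamma^2/8)\ge1-2\delta$.
\end{corollary}

\section{Conclusion}
We characterized the best PAC bound on the expected value difference between a diffuse
environment and a discrete latent model. A certificate based on carried losses converges to
this bound. It is valid in all ergodic environments, and it matches or improves the earlier
bound after a number of steps linear in the horizon.

The certificate concerns one objective at a time, so several objectives require a union
bound, and it does not bound bisimulation distances. The converse does not cover environments
whose noise has atoms at live states. We have not evaluated the method experimentally.
Training latent models directly on the carried loss is a natural next step.

\begin{thebibliography}{99}\small
\bibitem[Barber(2020)]{barber} R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics} 14, 2020. arXiv:2004.09477.
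\bibitem[B\"auerle and Ott(2011)]{bauerle} N. B\"auerle and J. Ott. Markov decision processes with average-value-at-risk criteria. \emph{Mathematical Methods of Operations Research} 74, 2011.
\bibitem[Bellemare et~al.(2017)]{bellemare} M.~G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. \emph{ICML}, 2017.
\bibitem[Dabney et~al.(2018)]{dabney} W. Dabney, M. Rowland, M.~G. Bellemare, and R. Munos. Distributional reinforcement learning with quantile regression. \emph{AAAI}, 2018.
\bibitem[Delgrange et~al.(2022)]{dnp22} F. Delgrange, A. Now\'e, and G.~A. P\'erez. Distillation of RL policies with formal guarantees via variational abstraction of Markov decision processes. \emph{AAAI}, 2022. arXiv:2112.09655.
\bibitem[Delgrange et~al.(2023)]{dnp23} F. Delgrange, A. Now\'e, and G.~A. P\'erez. Wasserstein auto-encoded MDPs: Formal verification of efficiently distilled RL policies with many-sided guarantees. \emph{ICLR}, 2023. arXiv:2303.12558.
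\bibitem[Delgrange et~al.(2025)]{compose} F. Delgrange, G. Avni, A. Lukina, C. Schilling, A. Now\'e, and G.~A. P\'erez. Composing reinforcement learning policies, with formal guarantees. \emph{AAMAS}, 2025. arXiv:2402.13785.
\bibitem[Delgrange et~al.(2026)]{spi} F. Delgrange, R. Avalos, and W. R\"opke. Deep SPI: Safe policy improvement via world models. \emph{ICLR}, 2026. arXiv:2510.12312.
\bibitem[Dhaene et~al.(2002)]{dhaene} J. Dhaene, M. Denuit, M.~J. Goovaerts, R. Kaas, and D. Vyncke. The concept of comonotonicity in actuarial science and finance: Theory. \emph{Insurance: Mathematics and Economics} 31, 2002.
\bibitem[Fujimoto et~al.(2022)]{fujimoto} S. Fujimoto, D. Meger, D. Precup, O. Nachum, and S.~S. Gu. Why should I trust you, Bellman? The Bellman error is a poor replacement for value error. \emph{ICML}, 2022.
\bibitem[Gelada et~al.(2019)]{gelada} C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M.~G. Bellemare. DeepMDP: Learning continuous latent space models for representation learning. \emph{ICML}, 2019.
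\bibitem[Ji et~al.(2023)]{ji} W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
\bibitem[Jiang and Li(2016)]{jiangli} N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR} 17, 2016.
\bibitem[Lobel and Parr(2024)]{lobel} S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
\bibitem[Maurer(2003)]{maurer} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics} 4, 2003.
\bibitem[R\"uschendorf(2009)]{rusch} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139, 2009.
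\bibitem[Sajed et~al.(2018)]{sajed} T. Sajed, W. Chung, and M. White. High-confidence error estimates for learned value functions. \emph{UAI}, 2018. arXiv:1808.09127.
\bibitem[Sutton and Barto(2018)]{sb} R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}, second edition. MIT Press, 2018.
\end{thebibliography}

\appendix

\section{Details on Latent Space Models}\label{app:upper}
We use two standard facts.
\begin{itemize}
\item[(F1)] If $X$ and $X'$ are defined on a common probability space, the $L^1$ distance
between their quantile functions is at most $\E|X-X'|$. Indeed, it equals the Wasserstein
distance between their laws.
\item[(F2)] A nondecreasing $f\colon(0,1)\to[0,1]$ is within $1/m$ in $L^1$ of the step
function formed by its averages on $m$ equal intervals. Indeed, each interval contributes at
most $1/m$ times the oscillation of $f$ on it, and the oscillations sum to at most $1$.
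\end{itemize}

\subsection{Proof of Lemma~\ref{lem:fix}}
\begin{proof}
The function $\T\theta$ takes values in $[0,1]$ and is nondecreasing in $u$. It is Borel,
because $\T\theta(s,a,u)\le x$ holds exactly when
$\Pr(r(s,a)+g(s)\theta(s',U')\le x)\ge u$. Hence it is a critic.

Critics form a complete metric space under the supremum norm. If $|\theta-\theta'|\le\eta$
everywhere, the random variables that define $\T\theta$ and $\T\theta'$ differ by at most
$\gamma\eta$, and so do their quantiles. Banach's theorem gives a unique fixed point $z$. The
bounded function $\int_0^1z(s,a,u)\,du$ solves the Bellman equation of $\pi$, so it equals
$Q$.

Finally, (F1) and the triangle inequality give
\[
\int_0^1|\T\theta-\T\theta'|(s,a,u)\,du\le
\gamma\,\E_{s',a'}\int_0^1|\theta-\theta'|(s',a',u)\,du,
\]
where $s'\sim\Pt(\cdot\mid s,a)$ and $a'\sim\pi(\cdot\mid s')$. Take $\E_\xi$ and use
stationarity.
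\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Lem.~\ref{lem:fix} and Jensen's inequality give $\Delta\le\Cs$. Since $o_t\le1-g_t$, we have
$C(\beta)\le1$.

Put $W_\theta(s,a,b)=\int_0^1|\theta(s,a,v)-b|\,dv$, and let $o,c$ be the overflow and
remainder of $b$ at $(s,a)$. Then
\begin{align}
W_{\T\theta}(s,a,b)&=o+g(s)\,\E_{s'}\int_0^1|\theta(s',v)-c|\,dv\notag\\
&\le o+g(s)\,\E_{s',a'}\,W_\theta\big(s',a',\beta(s',c,a')\big).\label{eq:W}
\end{align}
The equality is \eqref{eq:overflow}. The inequality is the triangle inequality applied to
\[
\theta(s',v)-c=\sum_{a'}\pi(a'\mid s')\big(\theta(s',a',v)-\beta(s',c,a')\big).
\]
Suppose that $\beta=\beta_\theta$, and let $u$ be the level in its definition at $(s',c)$.
All terms of this sum are nonpositive for $v<u$ and nonnegative for $v>u$. In that case,
\eqref{eq:W} is an equality.

Apply \eqref{eq:W} at $(s_t,a_t,b_t)$, multiply by $\Gamma_t$, take expectations, and sum over
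$t$. All series converge, and $\E W_\theta(s_0,a_0,b_0)=\|\theta-\bar Q\|$. Therefore
\[
C(\beta)\ge\|\theta-\bar Q\|+\E\sum_t\Gamma_t\,(W_{\T\theta}-W_\theta)(s_t,a_t,b_t),
\]
with equality for $\beta=\beta_\theta$. Taking $\theta=z$ gives $C(\beta)\ge\Cs$.

For every $b$, we have $|W_{\T\theta}-W_\theta|(s,a,b)\le\int_0^1|\T\theta-\theta|(s,a,v)\,dv$.
The equality case and stationarity thus give
\[
C(\beta_\theta)\le\Cs+\|\theta-z\|+H\|\T\theta-\theta\| .
\]
By the contraction in Lem.~\ref{lem:fix}, $\|\theta-z\|\le H\|\T\theta-\theta\|$ and
$\|\T\theta-\theta\|\le(1+\gamma)\|\theta-z\|$. As $1+H(1+\gamma)=2H$, both bounds on
$C(\beta_\theta)$ follow.

It remains to treat $\bar z$. The function $\bar z(s,a,\cdot)$ is the quantile function of
$\bar r(s,a)+g(s)\bar z(\bar s',U')$ with $\bar s'\sim\bar\Pt(\cdot\mid\phi(s),a)$. Couple
$\bar s'$ and $\phi(s')$ so that they differ with probability equal to their total variation
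distance, and use the same $U'$. Then (F1) gives $\|\T\bar z-\bar z\|\le L_r+\gamma\LP$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}
\begin{proof}
Let $d_t=r_t+g_t\bar V(s_{t+1})-\bar Q(s_t,a_t)$ and $D=\sum_t\Gamma_td_t$. We first show
that $C(\bsh)\le\E|D|$, and then bound $\E|D|$.

\smallparagraph{Step 1: the loss as a function of the prediction.}
For $b\in[0,1]$, let $J(s,a,b)$ be the expectation of $\sum_t\Gamma_to_t$ under $\bsh$,
started from $(s_0,a_0,b_0)=(s,a,b)$. Put
$J^\circ(s,c)=\sum_a\pi(a\mid s)J(s,a,\bsh(s,c,a))$, so that
\[
J(s,a,b)=o+g(s)\,\E_{s'}J^\circ(s',c).
\]
If $b$ and $\tilde b$ have overflows $o,\tilde o$ and remainders $c,\tilde c$, then
$|o-\tilde o|+g(s)|c-\tilde c|\le|b-\tilde b|$. Since $\bsh$ is nondecreasing in $c$, we also
have $\sum_a\pi(a\mid s)|\bsh(s,c,a)-\bsh(s,\tilde c,a)|=|c-\tilde c|$. Induction on a
truncation of the sum now shows that $J$ and $J^\circ$ are $1$-Lipschitz in their last
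argument.

If $b_0=0$, then $b_t=0$ and $o_t=r_t$ as long as $\Gamma_t>0$. If $b_0=1$, then likewise
$b_t=1$ and $o_t=1-g_t-r_t$. Thus $J(s,a,0)=Q(s,a)$ and $J(s,a,1)=1-Q(s,a)$.

Extend $J$ to real $b$ by $J(s,a,b)=J(s,a,[b])+|b-[b]|$, and extend $J^\circ$ in the same
way. The Lipschitz property and the endpoint values give $J(s,a,b)\ge|Q(s,a)-b|$, with
equality for $b\notin(0,1)$. Similarly, $J^\circ(s,c)=|V(s)-c|$ for $c\notin(0,1)$. For all
real $b$,
\begin{equation}\label{eq:J}
J(s,a,b)=\begin{cases}
|r(s,a)-b|&\text{if $s$ is final},\\
\gamma\,\E_{s'}J^\circ\big(s',(b-r(s,a))/\gamma\big)&\text{if $s$ is live}.
\end{cases}
\end{equation}
For $b\in[0,1]$ this is the recursion above, and for other $b$ both sides equal
$|Q(s,a)-b|$.

\smallparagraph{Step 2: clipping does not increase the loss.}
Fix $s$ and a real $c$. Let $x_a=\bar Q(s,a)+c-\bar V(s)$, which has mean $c$ under
$\pi(\cdot\mid s)$. We claim that
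\begin{equation}\label{eq:clip}
J^\circ(s,c)\le\sum_a\pi(a\mid s)\,J(s,a,x_a).
\end{equation}
If $c\notin(0,1)$, then $J^\circ(s,c)=|V(s)-c|\le\sum_a\pi(a\mid s)|Q(s,a)-x_a|$, and the
claim follows from Step~1.

Let $c\in(0,1)$ with $c\ge\bar V(s)$, and write $\beta_a=\bsh(s,c,a)$. Then
$[x_a]\le x_a$, so the vector $([x_a])_a$ has mean at most $c$. This vector and $(\beta_a)_a$
both belong to the coordinatewise nondecreasing family $([\bar Q(s,a)+\lambda])_a$. Hence
$\beta_a\ge[x_a]$ whenever $\pi(a\mid s)>0$. For these actions,
\[
J(s,a,\beta_a)\le J(s,a,[x_a])+\beta_a-[x_a]=J(s,a,x_a)+\beta_a-x_a .
\]
The differences $\beta_a-x_a$ have mean zero, which proves \eqref{eq:clip}. If
$c<\bar V(s)$, then $x_a\le[x_a]$ and $\beta_a\le[x_a]$, and the same argument applies with
$x_a-\beta_a$ in place of $\beta_a-x_a$.

\smallparagraph{Step 3: comparison with $D$.}
Let $\Phi(s,a,b)=\E\big(|\bar Q(s,a)+D-b|\;\big|\;s_0=s,a_0=a\big)$. If $s$ is final, then
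$\Phi(s,a,b)=|r(s,a)-b|$. If $s$ is live, separating the term $d_0$ gives
\[
\Phi(s,a,b)=\gamma\,\E_{s',a'}\,
\Phi\Big(s',a',\ \bar Q(s',a')+\frac{b-r(s,a)}\gamma-\bar V(s')\Big).
\]
By \eqref{eq:J} and \eqref{eq:clip}, $J$ satisfies the same relations with ``$\le$''. Both
functions differ from $|b|$ by a bounded amount. So $\sup(J-\Phi)_+$ is finite and at most
$\gamma$ times itself. Hence $J\le\Phi$, and taking $b=\bar Q(s,a)$ gives
$C(\bsh)\le\E|D|$.

\smallparagraph{Step 4: bounds on $\E|D|$.}
Let $v_t$ be the mean of $\bar V$ under $\bar\Pt(\cdot\mid\phi(s_t),a_t)$. The latent Bellman
equation gives $d_t=r_t-\bar r(s_t,a_t)+g_t(\bar V(s_{t+1})-v_t)$, and
\begin{equation}\label{eq:td}
|\bar V(s_{t+1})-v_t|\le K\big(1-\bar\Pt(\phi(s_{t+1})\mid\phi(s_t),a_t)\big).
\end{equation}
By stationarity, $\E|d_t|\le L_r+\gamma K\LPu$. Thus $\E|D|\le B$.

Next write $d_t=e_t+m_t$ with $e_t=\E[d_t\mid s_t,a_t]$. As $\bar V$ has range at most $K$,
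we have $\E|e_t|\le L_r+\gamma K\LP$, and so $\E|\sum_t\Gamma_te_t|\le B_0$. The conditional
variance of $\bar V(s_{t+1})$ is at most its second moment about $v_t$. Therefore
\eqref{eq:td} gives $\E m_t^2\le\gamma^2K^2\LPu$. The variables $\Gamma_tm_t$ are martingale
differences, so
\[
\E\Big(\sum_t\Gamma_tm_t\Big)^2\le\sum_t\gamma^{2t}\cdot\gamma^2K^2\LPu\le\gamma^2K^2H\LPu .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:roll}}
\begin{proof}
After each step the rollout stops with probability at least $1-\gamma$, which bounds its
expected length. By \eqref{eq:overflow}, $Y(\beta)\in[0,1]$. Generate the infinite trajectory
first and the stopping decisions afterwards. Given the trajectory, $\sigma=t$ has probability
$\Gamma_t(1-g_t)$. The conditional mean of $Y(\beta)$ is therefore $\sum_t\Gamma_to_t$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:trace}}
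\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost follows from Lem.~\ref{lem:roll}. By the same lemma and Hoeffding's inequality, the
$j$-th empirical mean differs from $C(\beta_j)$ by more than $\eps_j$ with probability at
most $2e^{-2n\eps_j^2}=\delta/(j(j+1))$. These probabilities sum to at most $\delta$. Outside
their union, Lem.~\ref{lem:dual} gives
\[
\Delta\le\Cs\le\hat C_n\le\min_{j\le n+1}\{C(\beta_j)+2\eps_j\}.
\]
Since $\eps_1\le\eps_2\le\eps$, Lemmas~\ref{lem:dual} and~\ref{lem:shift} give
\eqref{eq:main}. If $\bar\pi$ is deterministic, every rule assigns $c$ to the action that is
played. All rules then have the same carried loss, which must be $\Cs$.

For each fixed $j$, the strong law of large numbers gives
$\limsup_n\hat C_n\le C(\beta_j)$ almost surely. We show that $\inf_jC(\beta_j)=\Cs$. Let
$z_m(s,a,u)$ be the average of $z(\cdot,a,u)$ over the cell of $s$ in $\mathcal P_m$, with
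respect to $\xi(ds)\pi(a\mid s)$, and let it be $0$ if that cell has measure zero. This is a
critic. Martingale convergence for each $u$, followed by dominated convergence, gives
$\|z_m-z\|\to0$. Now average $z_m$ over $m$ equal intervals of $u$, and round down to a
multiple of $1/m$. By (F2), the result is a tabular critic within $2/m$ of $z_m$.
Lem.~\ref{lem:dual} then gives $\inf_jC(\beta_j)=\Cs$.

Conversely, for every $\eta>0$,
\[
\Pr(\hat C_n<\Cs-\eta)\le\sum_je^{-2n(\eps_j+\eta)^2}\le\delta e^{-2n\eta^2}.
\]
The Borel--Cantelli lemma gives $\liminf_n\hat C_n\ge\Cs$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
Condition on the trace up to the end of rollout $i-1$. The starting state of rollout $i$ has a
law within $\eta$ of $\xi$. Since $Y_i(\beta_j)\in[0,1]$, its conditional mean is within
$\eta$ of $C(\beta_j)$. The Azuma--Hoeffding inequality for variables of range $1$ has the
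same constant as Hoeffding's inequality. With probability at least $1-\delta$, the $j$-th
empirical mean is thus within $\eps_j+\eta$ of $C(\beta_j)$ for all $j$. We conclude as above.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onestep}}
\begin{proof}
The estimator $\hat B$ averages $T$ independent copies of a variable $X\in[0,\kappa]$ with
mean $B$, and $B\ge\Delta$ by Lemmas~\ref{lem:dual} and~\ref{lem:shift}. The one-sided
Hoeffding inequality gives the term $\kappa^2/2$.

For the other term we use the lower-tail argument of \citet{maurer}. We may assume
$\Delta>0$. The variable $X'=X\Delta/B$ satisfies $X'\le X$, $\E X'=\Delta$, and
$\E X'^2\le\kappa\Delta\le\kappa$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
$\E e^{-\lambda X'}\le\exp(-\lambda\Delta+\lambda^2\kappa/2)$ for $\lambda>0$. Markov's
inequality with $\lambda=\eps/\kappa$ gives
$\Pr(\hat B<\Delta-\eps)\le\exp(-T\eps^2/(2\kappa))$.
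\end{proof}

\section{Details on the Limits of Certification}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:limit}}
Fix a diffuse environment $\M$ and an integer $m\ge1$. The elements of $\{1,\dots,m\}$ are
called \emph{colors}. All environments below have the rewards and labels of $\M$. A
\emph{strategy} is any randomized rule for choosing draws, steps, and a time to stop from the
observed states in $\St$. Its \emph{transcript} consists of its random seed and the states
that it visited.

\smallparagraph{A model with hidden colors.}
Let $s$ be live and let $a$ be any action of $\M$. Draw $s'\sim\Pt(\cdot\mid s,a)$ and uniform
variables $U',U''$ on $(0,1)$, independently. Let $X=z(s',U')$, let $F$ be its distribution
function, and put
\[
U=F(X-)+U''\big(F(X)-F(X-)\big).
\]
Then $U$ is uniform and $X=F^{-1}(U)$ almost surely, where $F^{-1}$ is the quantile function
\citep[Prop.~2.1]{rusch}. For latent actions, the equation $z=\T z$ therefore gives
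\begin{equation}\label{eq:rank}
z(s,a,U)=r(s,a)+\gamma\,z(s',U')\quad\text{almost surely}.
\end{equation}
Let $I=\lceil mU\rceil$ and $I'=\lceil mU'\rceil$, and define
\[
w(s,a,s';i,j)=m\Pr(I=i\mid s',\,I'=j)
\]
for every $s'$, by integrating over $U'$ and $U''$. For final $s$, set $w=1$. Then
$0\le w\le m$ and
\begin{equation}\label{eq:w}
\frac1m\sum_iw(s,a,s';i,j)=1,\qquad
\frac1m\sum_j\int w(s,a,s';i,j)\,\Pt(ds'\mid s,a)=1 .
\end{equation}
If $s'$ is final, then $z(s',\cdot)$ is constant, so $w$ does not depend on $j$. Thus $w$
never depends on the color of a final state.

Let $\widetilde\M$ be the MDP on $\St\times\{1,\dots,m\}$ with kernel
\[
\widetilde\Pt(ds',j\mid s,i,a)=\tfrac1m\,w(s,a,s';i,j)\,\Pt(ds'\mid s,a),
\]
and with draws from the product $\tilde\xi$ of $\xi$ and the uniform law on colors. Let
$\widetilde Q$ be the action value of $\pi$ in $\widetilde\M$.

\begin{lemma}\label{lem:lift}
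The transcript of any strategy has the same law in $\widetilde\M$ as in $\M$. The
distribution $\tilde\xi$ is stationary under $\pi$, and
$\widetilde\Delta:=\E_{\tilde\xi}|\widetilde Q-\bar Q|\ge\Cs-H/m$.
\end{lemma}
\begin{proof}
By the first identity in \eqref{eq:w}, if the current color is uniform, then the successor
has law $\Pt(\cdot\mid s,a)$ and its color is uniform and independent of it. By induction,
the current color is uniform given the transcript so far. This proves the first two claims.

Let $y(s,i,a)$ be the average of $z(s,a,\cdot)$ over the $i$-th of $m$ equal intervals, and
let $y(s,i)=\sum_a\pi(a\mid s)y(s,i,a)$. By (F2), $\E_{\tilde\xi}|y-\bar Q|\ge\Cs-1/m$.

For live $s$, the kernel $\widetilde\Pt(\cdot\mid s,i,a)$ is the law of $(s',I')$ given
$I=i$. By \eqref{eq:rank}, the Bellman residual of $y$ in $\widetilde\M$ is
\[
y(s,i,a)-r(s,a)-\gamma\,\E[y(s',I')\mid I=i]=\gamma\,\E[z(s',U')-y(s',I')\mid I=i].
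\]
By (F2), its absolute value has average at most $\gamma/m$ over $i$. For final $s$ the
residual is zero. Stationarity gives
$\E_{\tilde\xi}|\widetilde Q-y|\le\gamma/m+\gamma\,\E_{\tilde\xi}|\widetilde Q-y|$, so
$\E_{\tilde\xi}|\widetilde Q-y|\le\gamma H/m$. The claim follows from $1+\gamma H=H$.
\end{proof}

\smallparagraph{Encoding the colors in the state.}
Give the cells of $\mathcal P_\nu$ independent uniform colors, and let $\chi(s)$ be the color
of the cell of $s$. Define a kernel on $\St$ by
\[
\Pt_\chi(ds'\mid s,a)=\frac{w(s,a,s';\chi(s),\chi(s'))}{N_\chi(s,a)}\,\Pt(ds'\mid s,a),
\]
where $N_\chi(s,a)$ is the normalizing constant. If $N_\chi(s,a)=0$, use
$\Pt(\cdot\mid s,a)$ instead. The \emph{annotated transcript} is the transcript together with
the colors of its live states.

\begin{lemma}\label{lem:hide}
Take a strategy that stops almost surely in $\M$, and run it with draws from $\xi$ and steps
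from $\Pt_\chi$. As $\nu\to\infty$, the law of its annotated transcript, averaged over
$\chi$, converges in total variation to its law in $\widetilde\M$.
\end{lemma}
\begin{proof}
Fix $s,a$ and a color $i$. The variable $\int w(s,a,s';i,\chi(s'))\,\Pt(ds'\mid s,a)$ has mean
$1$ by \eqref{eq:w}. Final successors contribute a constant, and different cells contribute
independently. Its variance is therefore at most
\[
m^2\sum_{A\in\mathcal P_\nu}\Pt(\{s'\in A:s'\text{ is live}\}\mid s,a)^2 .
\]
The sum is the probability that two independent successors are live and share a cell. The
partitions separate points, so it decreases to the probability that they are live and equal.
That probability is $0$, since $\M$ is diffuse. As there are finitely many $i$, we obtain
$N_\chi(s,a)\to1$ in probability for every $s,a$.

Take as reference measure the law of the transcript in $\M$, times counting measure on the
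annotations. Consider an annotated transcript with $k$ visits to live states. Its density in
$\widetilde\M$ is $f=m^{-k}\prod w$, where the product runs over its steps. The colors of
final states have been summed out, since no factor depends on them. By Lem.~\ref{lem:lift},
$f$ integrates to $1$. The averaged density $f_\nu$ under $\Pt_\chi$ satisfies
\[
f_\nu\ge\Big(\prod w\Big)\cdot
\E_\chi\Big[\one_{\mathcal E}\prod\frac{\one\{N_\chi(s,a)>0\}}{N_\chi(s,a)}\Big],
\]
where $\mathcal E$ is the event that $\chi$ agrees with the annotation, and $0/0=0$.

By stationarity, $\xi$ has no atom at a live state. Hence the $k$ live states are distinct
for almost every transcript. For large $\nu$ they lie in distinct cells, and then
$\Pr(\mathcal E)=m^{-k}$. The finitely many normalizing constants tend to $1$ in probability,
so $\liminf_\nu f_\nu\ge f$ almost everywhere. Dominated convergence gives
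$\int(f-f_\nu)_+\to0$, which is convergence in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $\eta>0$. Choose $m$ and $h$ with $H/m\le\eta$ and $2\gamma^h\le\eta$. Choose $T$ such
that, in $\M$, the certifier uses more than $T$ operations with probability at most $\eta$.
Finally, choose $\rho\in(0,1)$ with $\rho\max\{T,2h\}\le\eta$.

\smallparagraph{Step 1: ergodic alternatives.}
Let $\M_{\chi,\rho}$ be the MDP on $\St$ with kernel $(1-\rho)\Pt_\chi+\rho\xi$. This kernel
dominates $\rho\xi$, so the MDP is ergodic by Doeblin's condition. Thus the certifier is sound
in $\M_{\chi,\rho}$. Its stationary distribution under $\pi$ is
\[
\xi_\chi=\sum_{t\ge0}\rho(1-\rho)^t\,\xi\Pt_{\chi,\pi}^{\,t},
\]
where $\Pt_{\chi,\pi}$ is the state-to-state kernel induced by $\Pt_\chi$ and $\pi$.

Interaction with $\M_{\chi,\rho}$ can be simulated using $\xi$ and $\Pt_\chi$. A draw from
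$\xi_\chi$ is a draw from $\xi$ followed by a geometric number of steps of $\pi$. A step is a
draw from $\xi$ with probability $\rho$, and a step of $\Pt_\chi$ otherwise. Run in
$\widetilde\M$, the same simulation produces the MDP $\widetilde\M_\rho$ with kernel
$(1-\rho)\widetilde\Pt+\rho\tilde\xi$ and draws from $\tilde\xi$. Lem.~\ref{lem:hide}
therefore gives the following statement.
\begin{itemize}
\item[($*$)] For a strategy with boundedly many operations, the law of the annotated
transcript in $\M_{\chi,\rho}$, averaged over $\chi$, converges in total variation to its law
in $\widetilde\M_\rho$.
\end{itemize}

\smallparagraph{Step 2: the alternatives have a large value difference.}
Make one draw and $h$ steps of $\pi$. With $i_0$ the color of $s_0$, let
\[
\Psi=\operatorname{sgn}\big(\widetilde Q(s_0,i_0,a_0)-\bar Q(s_0,a_0)\big)
\Big(\sum_{t<h}\Gamma_tr_t-\bar Q(s_0,a_0)\Big)\in[-1,1].
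\]
This is a function of the annotated transcript, because $\widetilde Q=r$ at final states. Let
$\mu_\chi$ be its mean in $\M_{\chi,\rho}$, and let $\tilde\mu$ be its mean in
$\widetilde\M_\rho$. Truncation changes $G$ by at most $\gamma^h$, and a restart occurs within
$h$ steps with probability at most $\rho h$. Hence
\[
\Delta(\M_{\chi,\rho})\ge\mu_\chi-\gamma^h,\qquad
\tilde\mu\ge\widetilde\Delta-\gamma^h-2\rho h .
\]
Applying ($*$) to this experiment gives $\E_\chi\mu_\chi\to\tilde\mu$. Applying it to two
independent repetitions, with the same $\chi$, gives $\E_\chi\mu_\chi^2\to\tilde\mu^2$. So
$\mu_\chi\to\tilde\mu$ in probability. Together with Lem.~\ref{lem:lift}, this shows that
\begin{equation}\label{eq:large}
\Pr\nolimits_\chi\big(\Delta(\M_{\chi,\rho})\ge\Cs-4\eta\big)\to1,
\end{equation}
where $\Cs$ still refers to $\M$.

\smallparagraph{Step 3: soundness.}
Let $E$ be the event that the certifier stops within $T$ operations and outputs less than
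$\Cs-4\eta$. Soundness and \eqref{eq:large} give
$\limsup_\nu\E_\chi\Pr_{\M_{\chi,\rho}}(E)\le\delta$. By ($*$),
$\Pr_{\widetilde\M_\rho}(E)\le\delta$. A restart occurs within $T$ operations with
probability at most $\rho T\le\eta$, so Lem.~\ref{lem:lift} gives
$\Pr_\M(E)=\Pr_{\widetilde\M}(E)\le\delta+\eta$. Therefore
\[
\Pr\nolimits_\M(\hat C<\Cs-4\eta)\le\delta+2\eta .
\]
Letting $\eta\to0$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:steps}}\label{app:steps}
\begin{proof}
Let $\St=\{0,1\}\times[0,1]$, with $\phi$ the first coordinate. Let both latent states be
absorbing. For returns, give both models the reward $\phi-\frac12$. For reachability, let the
target be $\{\phi=1\}$. In both cases $\bar Q=\phi\in\{0,1\}$. The sign of
$z(s,a,u)-\bar Q(s,a)$ thus does not change with $u$, and $\Cs=\Delta$.

In the environment with parameter $p\in(0,\frac12]$, each step flips the first coordinate
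with probability $p$ and resamples the second uniformly. This environment is diffuse and
ergodic, and $\xi$ is uniform for all $p$. With $x=\gamma Hp$, the Bellman equations give
\[
\Delta=\frac x{1+2x}\quad\text{for returns},\qquad
\Delta=\frac x{2(1+x)}\quad\text{for reachability}.
\]
Both functions have derivative at least $2/9$ on $[\frac14,\frac12]$. Take $x_0=\frac14$ and
$x_1=\frac14+5\eps$, and let $p_i=x_i/(\gamma H)\le\frac12$. The corresponding differences
satisfy $\Delta_1>\Delta_0+\eps$. The event $E=\{\hat C\le\Delta_0+\eps\}$ therefore has
$\Pr_0(E)\ge1-\delta$ and $\Pr_1(E)\le\delta$.

Draws carry no information about $p$, and each step reveals one Bernoulli$(p)$ variable. Write
$\mathrm{kl}$ for the binary relative entropy. The change-of-measure inequality for stopped
experiments \citep[Lem.~1]{kaufmann} gives
\[
\E_0[\text{number of steps}]\cdot\mathrm{kl}(p_0,p_1)
\ge\mathrm{kl}\big(\Pr\nolimits_0(E),\Pr\nolimits_1(E)\big)
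\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\,\delta}.
\]
It remains to note that
\[
\mathrm{kl}(p_0,p_1)\le\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{200\,\eps^2}{\gamma H}
\le\frac{400\,\eps^2}H .\qedhere
\]
\end{proof}

The same environment justifies Remark~\ref{rem:two}. For returns with $x=\frac14$, we have
$L_r=0$, $\LPu=p$, and $\Delta=\frac16$. The uncorrected constant $K=\frac12$ would give
$B=\frac18$.

\subsection{Proof of Corollary~\ref{cor:nonuniform}}
\begin{proof}
Let $\St$ consist of four copies $\St_1,\dots,\St_4$ of $[0,1]$, and let $\phi$ give the index
of the copy. Every step resamples the position uniformly within the next copy. In $\M$, both
actions have the same effect. The copy $\St_1$ leads to $\St_2$. The copy $\St_2$ leads to
$\St_3$ or $\St_4$ with equal probabilities. Each of $\St_3$ and $\St_4$ leads to $\St_1$ or
$\St_4$ with equal probabilities.

The objective is to reach $\St_3$ through $\St_1\cup\St_2$. The policy is uniform, and
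$\bar\M$ is the exact quotient of $\M$. Then $\xi(\St_1)=\xi(\St_2)=\frac14$. On $\St_2$ we
have $z=\gamma\one\{u>\frac12\}$ and $\bar Q=\gamma/2$. On $\St_1$ we have
$z=\gamma^2\one\{u>\frac12\}$ and $\bar Q=\gamma^2/2$. Hence $\Cs(\M)=(\gamma+\gamma^2)/8$.

Split $\St_2$ into $k$ equal intervals, and let $\chi$ assign an independent uniform action to
each of them. In $\M_\chi$, the assigned action leads to $\St_3$ and the other action leads to
$\St_4$. All other transitions are unchanged. Each of these environments is diffuse and has
the same stationary distribution under $\pi$ as $\M$. All of them, and $\M$, are ergodic,
since the law after three steps dominates $\frac18$ times the uniform law on $\St_1$.

In $\M_\chi$, for $s\in\St_2$, the function $z(s,a,\cdot)$ equals $\gamma$ for one action and
$0$ for the other. Thus $z(s,\cdot)=\gamma/2$ on $\St_2$, and $z=\bar Q$ on $\St_1$. Hence
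$\Cs(\M_\chi)=\gamma/8$.

Averaged over $\chi$, the first step from each interval leads to $\St_3$ with probability
$\frac12$, independently of the past. Interaction with $\M_\chi$ can therefore be coupled with
interaction with $\M$ until an interval is visited twice. Within $T$ operations this happens
with probability at most $T^2/(2k)$, which is at most $\delta$ for large $k$. By
Thm.~\ref{thm:limit}, $\Pr_\M(\hat C\ge\Cs(\M))\ge1-\delta$. So for some $\chi$, the output in
$\M_\chi$ is at least $\Cs(\M)=\Cs(\M_\chi)+\gamma^2/8$ with probability at least
$1-2\delta$.
\end{proof}

\end{document}
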